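# A First Moment Proof for Feature Vector Regularization on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A noisy feature vector whose indices form a graph can be denoised by averaging it over clusters of vertices. Fan, Kon and Raphael showed that, along a hierarchy of finer and finer clusterings, the error of this procedure first falls and finally rises with high probability, so that an intermediate clustering is best. We give a short proof. A refinement lowers the error exactly when the ratio of the noise it admits to the signal it recovers is below 1. We add these ratios over the coarse levels and their reciprocals over the fine levels, and apply Markov's inequality once to the total. No variances, asymptotic expansions or tail series are needed. The result is an explicit probability bound for every graph, clustering and function satisfying the original hypotheses. We also show which quantities the thresholds for "small noise" and "large graph" must depend on, correcting a uniformity remark attached to the original theorem.

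## 1. Introduction

The inputs of a learning algorithm are often measured with substantial error, gene expression arrays being a standard example. When a network records which features are expected to take similar values, part of this error can be removed before learning begins. One groups the features into clusters and replaces each value by the mean of its cluster. Large clusters suppress noise but blur the signal, while small clusters preserve both. The main theorem of Fan, Kon and Raphael [1, Theorem 3] gives conditions under which the best clustering lies strictly between the two extremes. Our purpose is to give a simpler proof of that theorem.

**Prior Work.** The fall and rise of the error on graphs was described in [2], and the results of [1] were announced in [3]. The complete proof is in [1], and we know of no later one. It estimates the mean and variance of the norm of the averaged noise through an asymptotic series for a ratio of gamma functions. It then compares successive errors by triangle inequalities, bounds the variances of combinations of dependent norms, makes separate Chebyshev arguments for coarse and fine levels, and sums a geometric series. For the unit interval, [1, Theorem 1] starts instead from the Pythagorean decomposition of the squared error, and continues with a covariance bound, Chebyshev's inequality and the Borel–Cantelli lemma. We start from the same decomposition.

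Our other ingredients are also known. The orthogonal spaces attached to a hierarchy of partitions underlie the Haar-like bases of Gavish, Nadler and Coifman [4]. Comparing the signal in a coordinate or block with its expected noise is the ideal projection rule of Donoho and Johnstone [5]; Cai [6] surveys the block version. The identity $E(1/\chi_d^2)=1/(d-2)$ is familiar from James–Stein estimation [7].

Bauer and Reiß [8] locate a data-driven regularization level for nested projections under geometric growth assumptions. They prove exponential tail bounds at each level and sum them, a standard method that could also be used here. Keriven [9] proves that an intermediate amount of graph smoothing is best in a different, random graph model, and Mu and Kon [10] study cluster averaging within general feature networks.

**Local averaging and a single expectation.** Let $f_t$ be the average of a signal $f$ over the clustering $A_t$ of a graph $G$, where the clusterings become finer as $t$ runs from $0$ to $T$. Let $R(t)$ be the error in recovering $f$ by the same averaging after Gaussian noise of size $\epsilon$ is added. The theorem of [1], stated precisely in Section 3, is as follows.

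**Theorem 2** (informal): Suppose that each refinement lowers $\|f_t-f\|$ by at least $K(t)>0$ and multiplies the number of clusters by at least $C>1$. If $\epsilon$ is small enough, and $|G|$ is then large enough, the following holds with probability as close to 1 as desired: $R(t)$ decreases for small $t$, increases for large $t$, and is minimized at a level $0<t<T$.

The simplification is to control all levels, coarse and fine, by one nonnegative random variable. The conclusion holds whenever this variable is less than 1. Its expectation is bounded by two telescoping sums, one of dimensions and one of signal energies. Thus no concentration estimate is needed, and no series has to be estimated.

A remark following the theorem in [1] adds that the probability tends to 1 uniformly as $\epsilon\to0$ and $|G|\to\infty$, with only $K$ and $C$ fixed. Read literally, this is false. The thresholds must also depend on the size of $f$ and on the first few cluster counts, and $\epsilon$ must be chosen before $|G|$. The proof in [1] uses these three dependences implicitly. We prove uniformity in everything else, and show that none of the three can be removed.

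Sections 2 and 3 contain the whole proof. Section 4 gives the examples on uniformity, and Section 5 applies the argument to the unit interval.

## 2. Local averaging as projection

**Definition 1:** Let $G$ be a finite graph, and for a real function $h$ on its vertices let $\|h\|^2=\sum_{q\in G}h(q)^2$. A *hierarchical clustering* is a sequence of partitions $A_0,\dots,A_T$ of $G$, each refining the one before, where $A_0=\{G\}$ and $A_T$ consists of singletons. Put $k_t=|A_t|$, and let $P_t$ denote averaging over the clusters of $A_t$, that is, conditional expectation with respect to $\mathcal F_t=\sigma(A_t)$. For a signal $f$, a noise level $\epsilon>0$ and independent $N(0,1)$ variables $g(q)$, set

$$f_t=P_tf,\qquad R(t)=\|P_t(f+\epsilon g)-f\|.$$

This error is written $\|f_{1t}-f\|$ in [1].

The operator $P_t$ is the orthogonal projection onto the $k_t$-dimensional space of functions constant on each cluster. These spaces increase with $t$. Hence the differences $D_t=P_{t+1}-P_t$, for $0\le t<T$, are orthogonal projections whose ranges are orthogonal to each other and to the constants. Write $d_t=k_{t+1}-k_t$ for the rank of $D_t$, and $b_t=\|D_tf\|^2$. Since $k_0=1$ and $P_T$ is the identity,

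$$\sum_{s<t}d_s=k_t-1,\qquad \sum_{s\ge t}b_s=\|f-f_t\|^2. \tag{2.1}$$

**Definition 2:** If $b_t>0$, the *noise to signal ratio* of the step from $t$ to $t+1$ is

$$X_t=\frac{\epsilon^2\|D_tg\|^2}{b_t}.$$

**Lemma 1:** *If $b_t>0$, then*

$$R(t+1)^2-R(t)^2=b_t(X_t-1). \tag{2.2}$$

*Moreover $E(X_t)=\dfrac{\epsilon^2d_t}{b_t}$, and if $d_t>2$ then $E(1/X_t)=\dfrac{b_t}{\epsilon^2(d_t-2)}$.*

**Proof:** The error at level $t$ is the orthogonal sum

$$P_t(f+\epsilon g)-f=\epsilon P_0g+\sum_{s<t}\epsilon D_sg-\sum_{s\ge t}D_sf.$$

Passing to level $t+1$ replaces the single term $-D_tf$ by $\epsilon D_tg$, which gives (2.2).

In an orthonormal basis of the range of $D_t$, the vector $D_tg$ has $d=d_t$ independent $N(0,1)$ coordinates. So $E\|D_tg\|^2=d$. For $d>2$, polar coordinates and one integration by parts give

$$E\|D_tg\|^{-2}=\frac{\int_0^\infty r^{d-3}e^{-r^2/2}\,dr}{\int_0^\infty r^{d-1}e^{-r^2/2}\,dr}=\frac1{d-2}.\qquad\blacksquare$$

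## 3. Graph martingale approximation theorem

The hypotheses (3.1) below are those of [1, Theorem 3]. Part (a) bounds the probability in every instance, and part (b) is the conclusion of that theorem with explicit thresholds.

**Theorem 2:** *Fix a positive function $K$, a constant $C>1$ and an integer $t_0\ge1$. Put $\kappa=\min_{t<t_0}K(t)$ and $c=1-1/C$. Consider any graph $G$, hierarchical clustering with $T\ge t_0$, and function $f$ such that*

$$\|f_t-f\|-\|f_{t+1}-f\|\ge K(t),\qquad k_{t+1}\ge Ck_t\qquad(0\le t<T). \tag{3.1}$$

*For a level $t_1$ with $t_0\le t_1<T$, let $p$ be the probability that*

$$R(0)>R(1)>\dots>R(t_0)\qquad\text{and}\qquad R(t_1)<R(t_1+1)<\dots<R(T). \tag{3.2}$$

*On this event every minimizer of $R$ lies in $[t_0,t_1]$, and hence strictly between $0$ and $T$.*

*(a) If $ck_{t_1+1}>2$, then for every $\epsilon>0$,*

$$1-p\ \le\ \frac{\epsilon^2k_{t_0}}{\kappa^2}+\frac{\|f-f_{t_1}\|^2}{\epsilon^2\,(ck_{t_1+1}-2)}. \tag{3.3}$$

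*(b) Let $\delta>0$, and let $N\ge k_{t_0}$ and $M\ge\|f\|$. Suppose that*

$$\epsilon^2\le\frac{\delta\kappa^2}{2N}\qquad\text{and}\qquad |G|>n:=\max\Big\{N,\ \frac2c\Big(1+\frac{M^2}{\delta\epsilon^2}\Big)\Big\}.$$

*Let $t_1$ be the last level with $k_{t_1}\le n$. Then $t_0\le t_1<T$, $\ t_1\le\log_Cn$, and $p\ge1-\delta$.*

**Remark.** The thresholds in (b), and the level $\log_Cn$ beyond which the error increases, are the same for all graphs, clusterings and functions with the given $K$, $C$, $N$ and $M$. The proof in [1] has the same dependences. It absorbs $\|f\|$ into an $O(1)$ term just before [1, (3.9)], holds $\epsilon$ fixed as the cluster counts grow in [1, (3.10)], and needs $\epsilon\sqrt{k_{t+1}}$ to be small compared with $K(t)$ in [1, (3.11)].

**Proof:** (a) By (3.1) and the triangle inequality, $\sqrt{b_t}=\|f_{t+1}-f_t\|\ge K(t)>0$. For $t\ge t_1$ we also have $d_t\ge ck_{t+1}\ge ck_{t_1+1}>2$. Define

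$$S=\sum_{t<t_0}X_t+\sum_{t_1\le t<T}\frac1{X_t}.$$

If $S<1$, then every summand is less than 1, and (3.2) follows from (2.2). By Markov's inequality and Lemma 1,

$$1-p\ \le\ P(S\ge1)\ \le\ E(S)\ \le\ \frac{\epsilon^2}{\kappa^2}\sum_{t<t_0}d_t+\frac1{\epsilon^2(ck_{t_1+1}-2)}\sum_{t\ge t_1}b_t.$$

Now (2.1) gives (3.3).

(b) Since $k_{t_0}\le n<|G|=k_T$, we have $t_0\le t_1<T$. Also $C^{t_1}\le k_{t_1}\le n$. The first term of (3.3) is at most $\delta/2$ by the choice of $\epsilon$. So is the second, because $\|f-f_{t_1}\|\le M$, while $k_{t_1+1}>n$ gives $ck_{t_1+1}-2>2M^2/(\delta\epsilon^2)$. $\blacksquare$

Geometric growth entered (a) only through the lower bound on $d_t$. The bound (3.3) therefore holds without it if $ck_{t_1+1}$ is replaced by $\min_{t\ge t_1}d_t$, provided this minimum exceeds 2.

The proof did not use independence between levels. The vectors $D_tg$ are in fact independent, being orthogonal components of a standard Gaussian vector. If sharper rates are wanted, (2.2) thus gives the exact value

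$$p=\prod_{t<t_0}P\big(\chi^2_{d_t}<b_t/\epsilon^2\big)\prod_{t_1\le t<T}P\big(\chi^2_{d_t}>b_t/\epsilon^2\big).$$

## 4. Uniformity of the thresholds

We now show that the three dependences in Theorem 2(b) are necessary. This section is not used in the proof of the theorem.

**Proposition 3:** *Let $C=2$ and $K(t)=2^{-t-2}$. In each case below there is a sequence of examples satisfying (3.1), with $T\to\infty$ and $|G|\to\infty$, for which $R$ is strictly monotone on all of $\{0,\dots,T\}$ with probability tending to 1:*

*(i) $k_t=2^t$, $\|f\|$ is bounded, and $\epsilon\to0$;*

*(ii) $k_t=2^t$, $\epsilon$ is any fixed positive number, and $\|f\|\to\infty$;*

*(iii) $\|f\|$ is bounded, $\epsilon$ is any fixed positive number, and $k_1\to\infty$.*

**Proof:** Given a clustering with $k_{t+1}\ge2k_t$, choose a unit vector $u_t$ in the range of each $D_t$. For $\lambda\ge1$ put $f=\lambda\sum_{t<T}2^{-t}u_t$. Then $b_t=\lambda^24^{-t}$ and $\|f\|^2\le4\lambda^2/3$. Condition (3.1) holds because

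$$\|f-f_t\|-\|f-f_{t+1}\|\ge\lambda2^{-t}\big(1-1/\sqrt3\big)\ge K(t).$$

For (i) and (ii), take a path with $2^T$ vertices and bisect it repeatedly, so that $k_t=d_t=2^t$. If $\lambda/\epsilon=4^T$, then

$$E\sum_{t<T}X_t=\frac{\epsilon^2}{\lambda^2}\sum_{t<T}8^t\le2^{-T}.$$

By Markov's inequality and (2.2), $R$ decreases at every step with probability at least $1-2^{-T}$. For (i) take $\lambda=1$ and $\epsilon=4^{-T}$. For (ii) take $\lambda=4^T\epsilon$, which is at least 1 for large $T$.

For (iii), take $\lambda=1$ and a path with $4^T$ vertices. For $1\le t\le T$, let $A_t$ divide it into $2^{T+t}$ equal segments. When $T\ge2$, every step has $d_t-2\ge2^T$, so

$$E\sum_{t<T}\frac1{X_t}\le\frac4{3\epsilon^22^T}\longrightarrow0.$$

Hence $R$ increases at every step with probability tending to 1. $\blacksquare$

## 5. Application: local averaging on the unit interval

The same argument gives a version of [1, Theorem 1] with no smoothness assumption. Let $P_t$ average over the dyadic subintervals of $[0,1]$ of length $2^{-t}$, let $g$ be Gaussian white noise, and use the norm of $L^2[0,1]$. Then $D_tg$ is a standard Gaussian vector in a space of dimension $d_t=2^t$, and $f-f_t=\sum_{s\ge t}D_sf$ in $L^2$. So Lemma 1 holds with the same proof. At a step with $b_t=0$, the squared error changes by $\epsilon^2\|D_tg\|^2$, which is almost surely positive, and we set $1/X_t=0$.

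**Theorem 4:** *Let $f\in L^2[0,1]$ be non-constant. For each $\epsilon>0$, almost surely $R(t)$ is strictly increasing for all large $t$, and so attains its minimum. For each fixed $t_0$, with probability tending to 1 as $\epsilon\to0$, the error decreases at every step $t<t_0$ with $f_{t+1}\ne f_t$, and $0$ is not a minimizer.*

**Remark.** Steps with $f_{t+1}=f_t$ have to be excluded even for smooth $f$. For $f(q)=(q-\frac12)^2$ the first step is of this kind.

**Proof:** By Lemma 1, $E\sum_{t\ge2}1/X_t\le\|f\|^2/(2\epsilon^2)$. The series is therefore almost surely finite, so its terms are eventually less than 1, and $R$ eventually increases.

The sum of $X_t$ over the steps $t<t_0$ with $b_t>0$ has expectation $O(\epsilon^2)$. It is thus less than 1 with probability tending to 1, and then each of these steps lowers the error.

Finally, choose $s$ with $\|f-f_s\|<\|f-f_0\|$. We have $R(0)\ge\|f-f_0\|$ and $R(s)\le\|f-f_s\|+\epsilon\|P_sg\|$. Hence $P(R(s)<R(0))\to1$ as $\epsilon\to0$. $\blacksquare$

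**Bibliography:**

[1] Y. Fan, M. Kon, and L. Raphael, "Feature vector regularization in machine learning," arXiv:1212.4569, 2012.

[2] Y. Fan, M. Kon, S. Kim, L. Raphael, and C. DeLisi, "Regularization techniques for machine learning on graphs and networks with biological applications," *Communications in Mathematical Analysis,* vol. 8, no. 3, pp. 136-145, 2010.

[3] Y. Fan, S. Kim, M. Kon, L. Raphael, and C. DeLisi, "Smoothing gene expression using biological networks," in *Ninth International Conference on Machine Learning and Applications,* 2010, pp. 540-545.

[4] M. Gavish, B. Nadler, and R. R. Coifman, "Multiscale wavelets on trees, graphs and high dimensional data: theory and applications to semi supervised learning," in *International Conference on Machine Learning,* 2010, pp. 367-374.

[5] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika,* vol. 81, pp. 425-455, 1994.

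[6] T. T. Cai, "Minimax and adaptive inference in nonparametric function estimation," *Statistical Science,* vol. 27, pp. 31-50, 2012; arXiv:1203.4911.

[7] W. James and C. Stein, "Estimation with quadratic loss," in *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability,* vol. 1, 1961, pp. 361-379.

[8] F. Bauer and M. Reiß, "Regularization independent of the noise level: an analysis of quasi-optimality," *Inverse Problems,* vol. 24, 055009, 2008; arXiv:0710.1045.

[9] N. Keriven, "Not too little, not too much: a theoretical analysis of graph (over)smoothing," in *Advances in Neural Information Processing Systems,* 2022; arXiv:2205.12156.

[10] X. Mu and M. Kon, "Feature network methods in machine learning and applications," arXiv:2401.04874, 2024.
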